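# Minimax estimation for functional semiparametric additive models with unknown scores and no eigenvalue spacing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sang, Lockhart and Cao proved that a functional semiparametric additive model with components of Sobolev order $\ell$ can be fitted at the rate $n^{-\ell/(2\ell+1)}$ if the functional principal component scores are known. We find the minimax rate when they are unknown, allowing tied eigenvalues and curves with only $q\in[2,4]$ moments. As in their theorem, the number of components is fixed, the errors are sub-Gaussian and the loss is the empirical norm. For fully observed curves, $\ell\ge2$ and eigenvalue tails $\sum_{k\ge K}\lambda_k=O(K^{1-a})$ with $a\ge1$, the rate is
$$n^{-\ell/(2\ell+1)}+n^{-(a+2-4/q)/(2a+2)}.$$
One estimator attains it, given a bound on the error scale, without knowing $q$ or $a$. For $\ell=2$ and no decay condition, $20/7$ moments are thus necessary and sufficient, in the minimax sense, to retain the known-score rate. We also determine the rate for $\ell=1$ and give an upper bound for curves reconstructed from noisy measurements.

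*MSC:* 62G08

*Keywords:* Functional data analysis; Functional principal component analysis; Heavy tails; Minimax rate

## 1. Introduction

Functional additive models [13] describe a scalar response by smooth functions of the functional principal component (FPC) scores of a random curve. Zhu et al. [19] fitted them with the COSSO penalty of Lin and Zhang [12]. Sang et al. [14] added linear effects of scalar covariates, which gives the functional semiparametric additive model (FSAM).

Theorem 1 of [14] gives the empirical error $O_P(n^{-\ell/(2\ell+1)})$ and a bounded fitted penalty. With a different tuning parameter, it gives the error $O_P(n^{-1/2})$ when the curve has no effect. Both statements require the true scores. The authors left open the case of scores estimated from densely observed, possibly noisy curves, and reported a difficulty with the argument for estimated scores in [19].

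The closest subsequent result is due to Wong et al. [17]. They analyzed the COSSO with estimated scores and a possibly diverging number of components, obtaining the rate $n^{-2/5}$ for $\ell=2$ when that number is fixed. Their analysis rests on root-$n$ accuracy of each score, derived from eigenvalue spacing and fourth moments. Jeon and Van Bever [10] studied smooth backfitting with estimated predictors; their bound for principal component scores also assumes simple eigenvalues and at least four moments. The recent minimax theory for eigenfunctions of Yan and Yao [18] assumes spacing and sub-Gaussian curves. Kokoszka et al. [11] studied sample FPCs without a fourth moment.

Accurate sample eigenfunctions are, however, not needed for accurate regression, because the response also carries information about the relevant directions. Fitting directions to the response is the principle of functional index models [5,9]. We apply it in the basis of sample scores, where the true scores have a short approximate description even if individual sample eigenfunctions are inconsistent.

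We make three contributions. First, we extend both parts of the theorem of [14] to unknown scores, using one adaptive estimator and no condition on eigenvalue spacing or score densities. The known-score rate is retained above an explicit moment threshold, which is below four for every $\ell\ge2$. Second, for fully observed curves we prove that our rate is minimax on both sides of this threshold. We also show that a fit with bounded penalty on the ordinary sample scores can be slower, or inconsistent. Third, for $\ell\ge2$, fully observed curves, separated leading eigenvalues and at least $14/5$ moments, we give a convex program that is minimax when no eigenvalue decay is assumed.

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Model and estimation method

### 2.1. Functional semiparametric additive model

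Let $X$ be a square integrable random element of $L^2[0,T]$, with mean $\mu$ and covariance operator $G$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$ and $\psi_1,\psi_2,\ldots$ orthonormal eigenfunctions. Fix $d$ with $\lambda_d>0$. With $\Phi$ the standard normal distribution function, put
$$t_j=\langle X-\mu,\psi_j\rangle/\sqrt{\lambda_j},\qquad \zeta_j=\Phi(t_j),\qquad j=1,\ldots,d.$$

For an integer $\ell\ge1$, let $\bar H$ consist of the functions in the Sobolev space of order $\ell$ on $[0,1]$ that integrate to zero, with
$$\|h\|_H^2=\sum_{\nu=0}^{\ell-1}\Big(\int_0^1h^{(\nu)}\Big)^2+\int_0^1(h^{(\ell)})^2 .$$
Let $\mathscr F^d$ be the set of functions $f(\zeta)=b+\sum_{j\le d}f_j(\zeta_j)$ with $f_j\in\bar H$, and let $J(f)=\sum_j\|f_j\|_H$. The triples $(X_i,z_i,y_i)$, $i\le n$, are iid and satisfy
$$y_i=g_{0i}+\epsilon_i,\qquad g_{0i}=f_0(\zeta_i)+z_i^\top\alpha_0,\qquad f_0\in\mathscr F^d,\quad \alpha_0\in\mathbb R^p. \tag{1}$$
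If eigenvalues are tied, (1) is required only for some unknown choice of eigenfunctions.

We observe $(W_i,z_i,y_i)$, where $W_i$ is either $X_i$ or a reconstruction of it. The reconstructions may pool information across subjects. We write $Z$ for the matrix with rows $z_i^\top$ and $|\cdot|$ for the Euclidean norm. On $\mathbb R^n$ we use $\langle u,v\rangle_n=u^\top v/n$ and its norm $\|\cdot\|_n$.

### 2.2. Estimation method

Let $(\hat\lambda_k,\hat\psi_k)$ be the ordered eigenpairs of $\hat G=n^{-1}\sum_i(W_i-\bar W)\otimes(W_i-\bar W)$. Set
$$e_{i0}=1,\qquad e_{ik}=\langle W_i-\bar W,\hat\psi_k\rangle/\hat\lambda_k^{1/2}\quad(k\ge1),$$
with $e_{ik}=0$ if $\hat\lambda_k=0$. The *ordinary scores* are $\hat\zeta_{ij}=\Phi(e_{ij})$, $j\le d$.

We enlarge the choice of scores. A *candidate* $c=(K,N,m)$ consists of positive integers $K,N$ and an integer array $m=(m_{jk})_{1\le j\le d,\,0\le k\le K}$. Its scores are
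$$t^c_{ij}=\frac1N\sum_{k=0}^Km_{jk}e_{ik},\qquad \zeta^c_{ij}=\Phi(t^c_{ij}).$$
The ordinary scores arise from one such candidate. For each $c$ and $\tau>0$, consider the criterion of [14],
$$Q_{c,\tau}(f,\alpha)=\frac1n\sum_{i=1}^n\{y_i-f(\zeta_i^c)-z_i^\top\alpha\}^2+\tau^2J(f).$$

### 2.3. Tuning parameter selection

We choose $c$ and $\tau$ together by a complexity penalty, in the manner of [2,16]. Define
$$L(c)=2\log(1+N)+2\sum_{j=1}^d\sum_{k=0}^K\{1+\log(1+|m_{jk}|)\}.$$
Since $e^{-2}\sum_{r\in\mathbb Z}(1+|r|)^{-2}<1/2$ and $\sum_{N\ge1}(1+N)^{-2}<1$, we have $\sum_ce^{-L(c)}\le1$.

Fix $\kappa\ge15\sigma\sqrt\ell$, where $\sigma$ is the sub-Gaussian constant in (A.1) below. For integers $D\ge1$, let $\tau_D^2=\kappa n^{-1/2}D^{1/2-\ell}$. The estimator is
$$(\hat c,\hat D,\hat f,\hat\alpha)\in\arg\min_{c,D,f,\alpha}\Big[Q_{c,\tau_D}(f,\alpha)+\frac{\kappa^2d\{D+L(c)\}}n\Big], \tag{2}$$
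and $\hat g_i=\hat f(\zeta_i^{\hat c})+z_i^\top\hat\alpha$.

The minimum is attained. Only finitely many pairs $(c,D)$ have $D+L(c)$ below a given bound. For each pair, profiling out $(b,\alpha)$ leaves a continuous, convex and coercive function on $\bar H^d$.

### 2.4. A convex alternative

When the leading eigenvalues are separated, a first-order correction can replace the search over candidates. For $W_i=X_i$, define the positive semidefinite matrix
$$M_{ii'}=\{1+\langle X_i-\bar X,X_{i'}-\bar X\rangle\}\sum_{j=1}^d\Phi'(e_{ij})\Phi'(e_{i'j})\{1+\min(\hat\zeta_{ij},\hat\zeta_{i'j})\}.$$
With $D=\lceil n^{1/(2\ell+1)}\rceil$, let $(\check f,\check\alpha,\check\beta)$ minimize the convex function
$$\|y-f(\hat\zeta)-Z\alpha-M^{1/2}\beta\|_n^2+\tau_D^2J(f)+\kappa(\operatorname{tr}M)^{1/2}|\beta|/n \tag{3}$$
over $\mathscr F^d\times\mathbb R^p\times\mathbb R^n$. Put $\check g=\check f(\hat\zeta)+Z\check\alpha+M^{1/2}\check\beta$. This is a COSSO fit with one additional kernel component.

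## 3. Asymptotic properties

Fix $\sigma>0$, $A\ge1$, $q\in[2,4]$ and $a\ge1$. We use the following conditions.

(A.1) The errors are independent of $(X_i,W_i,z_i)_{i\le n}$, and $\mathrm Ee^{s\epsilon_i}\le e^{\sigma^2s^2/2}$ for all real $s$.

(A.2) $J(f_0)\le A$, $\lambda_d\ge1/A$ and $\mathrm E\|X-\mu\|^q\le A$.

(A.3) $\sum_{k\ge K}\lambda_k\le AK^{1-a}$ for all $K\ge1$.

(A.4) $n^{-1}\sum_i\mathrm E\|W_i-X_i\|^2\le w_n^2$, where $0\le w_n\le1$.

For $a=1$, (A.3) follows from (A.2). For fully observed curves, $w_n=0$. Constants may depend on $d,p,\ell,\sigma,\kappa,A,q,a$. All $O_P$ bounds that we prove for (2) and (3) are uniform over the laws satisfying the stated conditions.

Put $\gamma=1$ if $\ell\ge2$ and $\gamma=1/2$ if $\ell=1$, and define
$$\eta_n=n^{2/q-1},\qquad \rho_n=n^{-\gamma(a+2-4/q)/(2+2a\gamma)},\qquad r_n=\max\{n^{-\ell/(2\ell+1)},\rho_n\}.$$
Comparing exponents shows that $r_n=n^{-\ell/(2\ell+1)}$ exactly when $q\ge q^\star$, where
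$$q^\star=\frac{4(2\ell+1)}{2\ell+2+a}\quad(\ell\ge2),\qquad q^\star=\frac{12}{a+2}\quad(\ell=1).$$

**Theorem 1.** *The estimator (2) has the following properties.*

(i) *Under (A.1)–(A.4), $\|\hat g-g_0\|_n=O_P(r_n+w_n^\gamma)$. If also $q\ge q^\star$ and $w_n^\gamma=O(n^{-\ell/(2\ell+1)})$, then*
$$\|\hat g-g_0\|_n=O_P(n^{-\ell/(2\ell+1)}),\qquad J(\hat f)=O_P(1).$$

(ii) *Under (A.1), if $J(f_0)=0$, then $\|\hat g-g_0\|_n=O_P(n^{-1/2})$ and $J(\hat f)=O_P(n^{-1/2})$.*

Since $q^\star\le4$, four moments always suffice for the known-score rate with fully observed curves, whatever the eigenvalue multiplicities. For $\ell=2$, the threshold is $20/7$ without a decay condition and $5/2$ for $a=2$. For $a\ge4$, square integrability suffices.

The theorem also covers the dense noisy designs asked about in [14]. Suppose that $\mathrm E\{X(s)-X(t)\}^2\le C|s-t|^{2\nu}$ with $0<\nu\le1$. Suppose also that each curve is read at $m_n$ equally spaced points, with independent centered noise of bounded variance. Averaging within $B$ equal bins gives $w_n^2=O(B^{-2\nu}+B/m_n)$. Hence $w_n=O(m_n^{-\nu/(2\nu+1)})$ for $B\asymp m_n^{1/(2\nu+1)}$.

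To separate the two parts of the model, we add one condition. It conditions on the whole curve, whereas its counterpart in [14] conditions on the true scores only.

(A.5) $|z|\le A$, and the eigenvalues of $\operatorname{var}\{z-\mathrm E(z|X)\}$ are at least $1/A$. Moreover, $(W_i)_{i\le n}$ and $(z_i)_{i\le n}$ are conditionally independent given $(X_i)_{i\le n}$.

**Corollary 1.** *If (A.1)–(A.5) hold and $w_n\to0$, then $|\hat\alpha-\alpha_0|$ and $\|\hat f(\zeta^{\hat c})-f_0(\zeta)\|_n$ are both $O_P(r_n+w_n^\gamma)$.*

Let $\mathcal P$ be the class of laws satisfying (1) and (A.1)–(A.3) with $W_i=X_i$. Let $\mathcal P_{\rm gap}$ be the subclass with $\lambda_j-\lambda_{j+1}\ge1/A$ for all $j\le d$.

**Theorem 2.** *Let $A$ exceed a constant depending only on $d$ and $a$. There is $c_0>0$ for which the following statements hold.*

(i) *For every $n$, with the infimum over all estimators,*
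$$\inf_{\tilde g}\sup_{P\in\mathcal P_{\rm gap}}P(\|\tilde g-g_0\|_n\ge c_0r_n)\ge c_0 .$$

(ii) *There are a law $P_*\in\mathcal P$ and laws $P_n\in\mathcal P_{\rm gap}$ with the following property. Let $\tilde g=\tilde f(\hat\zeta)+Z\tilde\alpha$, $\tilde f\in\mathscr F^d$, be any fit on the ordinary scores. If $J(\tilde f)=O_P(1)$ under $P_*$, then $P_*(\|\tilde g-g_0\|_n\ge c_0)\to1$. If $J(\tilde f)=O_P(1)$ under $P_n$, then*
$$\liminf_n P_n(\|\tilde g-g_0\|_n\ge c_0\eta_n^\gamma)\ge1/2.$$

Thus $r_n$ is the minimax rate on both $\mathcal P$ and $\mathcal P_{\rm gap}$: eigenvalue spacing does not affect it. For $\ell=2$, part (ii) shows that a fit on the ordinary scores needs $q\ge10/3$ to satisfy both conclusions of [14, Theorem 1(i)] uniformly, even with spacing.

**Theorem 3.** *Let $\ell\ge2$, $a=1$ and $14/5\le q\le4$. Uniformly over $\mathcal P_{\rm gap}$, the convex estimator (3) satisfies*
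$$\|\check g-g_0\|_n=O_P(r_n)=O_P(n^{-\ell/(2\ell+1)}+n^{-3/4+1/q}).$$
*If $q\ge q^\star$, then also $J(\check f)=O_P(1)$.*

For $a=1$ we have $q^\star\ge20/7>14/5$. Theorem 3 therefore covers the whole range in which the known-score rate is attainable without a decay condition.

## 4. Conclusions and discussions

In the FSAM with fully observed curves, the minimax cost of not knowing the scores is the term $\rho_n$. It depends on the moments of the curve and the decay of its eigenvalues, but not on their spacing. Above the threshold $q^\star$ it does not change the rate.

The results concern the regression function at the sample points, with $d$ fixed. They do not assert recovery of individual eigenfunctions, which need not be identifiable under ties. We do not claim that the reconstruction term $w_n^\gamma$ or the rate for $\hat\alpha$ is optimal. Finally, (2) involves a combinatorial search, and we have a convex substitute only under the conditions of Theorem 3.

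## Appendix A. Proofs

Throughout, $C$ denotes a constant that may change from line to line. For $\nu<\ell$, we have $\|h^{(\nu)}\|_\infty\le|\int h^{(\nu)}|+\|h^{(\nu+1)}\|_{L^2}$. Induction and the Cauchy–Schwarz inequality give $\|h^{(\nu)}\|_\infty\le C\|h\|_H$ for $\nu<\ell$, and
$$|h(u)-h(v)|\le C\|h\|_H|u-v|^\gamma. \tag{4}$$
The definition of $\rho_n$ gives
$$\{\eta_n^2(n\rho_n^2)^{-a}\}^\gamma=\rho_n^2,\qquad 1\le n\rho_n^2\le n. \tag{5}$$

### An oracle inequality

We treat (2) and (3) together, conditionally on all covariates. Fix $g_0\in\mathbb R^n$, a matrix $Z$ and a positive semidefinite matrix $M$. Fix also a countable family of arrays $\zeta^c\in[0,1]^{n\times d}$, with weights satisfying $\sum_ce^{-L(c)}\le1$. For $\vartheta=(c,D,f,\alpha,\beta)$ and $x>0$, put
$$\begin{aligned}
g_\vartheta&=f(\zeta^c)+Z\alpha+M^{1/2}\beta,\\
\operatorname{pen}(\vartheta)&=\tau_D^2J(f)+\kappa^2d\{D+L(c)\}/n+\kappa(\operatorname{tr}M)^{1/2}|\beta|/n,\\
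\mathcal E(\vartheta)&=\|g_\vartheta-g_0\|_n^2+\operatorname{pen}(\vartheta),\\
R_x&=\kappa^2[p+d\{x+1+\log(d+2)\}]/n .
\end{aligned}$$
Estimator (2) has $M=0$. Estimator (3) uses a single pair $(c,D)$, for which we may take $L(c)=0$.

**Lemma 1.** *Let $\epsilon_1,\ldots,\epsilon_n$ be independent with $\mathrm Ee^{s\epsilon_i}\le e^{\sigma^2s^2/2}$ for all real $s$. With probability at least $1-e^{-x}$, simultaneously for all $\vartheta$,*
$$4|\langle\epsilon,g_\vartheta-g_0\rangle_n|\le\{\operatorname{pen}(\vartheta)+R_x\}^{1/2}\|g_\vartheta-g_0\|_n+\operatorname{pen}(\vartheta).$$

**Proof.** Fix $c$ and define $T_j:\bar H\to\mathbb R^n$ by $T_jh=n^{-1/2}(h(\zeta^c_{ij}))_{i\le n}$. We bound its singular values by piecewise polynomial approximation, as in [3].

For an integer $k\ge1$, cut $[0,1]$ at the multiples of $1/k$ and at the empirical quantiles of $(\zeta^c_{ij})_i$ of orders $1/k,\ldots,(k-1)/k$. This gives at most $2k-1$ intervals $[u,v)$ and the point $1$. Each interval has length at most $1/k$, and its interior has empirical mass at most $1/k$.

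On $[u,v)$, replace $h$ by its Taylor polynomial of degree $\ell-1$ at $u$, and keep the value $h(1)$. The error vanishes at $u$, and its square is at most $k^{1-2\ell}\int_u^v(h^{(\ell)})^2$ in the interior. Summing over the intervals shows that $T_j$ is within $k^{-\ell}$, in operator norm, of an operator of rank at most $2\ell k$. Its singular values of index greater than $2\ell k$ are therefore at most $k^{-\ell}$.

Fix an integer $D'\ge1$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1_n$, $g_0$, the columns of $Z$, the first $2\ell D'$ left singular vectors of each $T_j$, and the first $D'$ eigenvectors of $M$. If there are fewer such vectors, use all of them. Then $\operatorname{rank}\Pi\le p+2+(2\ell d+1)D'$, and
$$\|(I-\Pi)T_j\|_{\rm op}^2\le D'^{-2\ell},\qquad \|(I-\Pi)T_j\|_{\rm HS}^2\le2\ell\sum_{k\ge D'}k^{-2\ell}\le4\ell D'^{1-2\ell},$$
$$\|(I-\Pi)M^{1/2}\|_{\rm op}^2\le\operatorname{tr}M/D',\qquad\|(I-\Pi)M^{1/2}\|_{\rm HS}^2\le\operatorname{tr}M.$$

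The inequality of Hsu et al. [8] states that, for $\Sigma=B^\top B$ and $s>0$, with probability at least $1-e^{-s}$,
$$|B\epsilon|^2\le\sigma^2\{\operatorname{tr}\Sigma+2(s\operatorname{tr}\Sigma^2)^{1/2}+2s\|\Sigma\|_{\rm op}\}.$$
The right side is at most $\sigma^2(2\|B\|_{\rm HS}^2+3s\|B\|_{\rm op}^2)$. Take $s=D'$. Outside an event of probability at most $(d+2)e^{-D'}$, for all $j\le d$,
$$\begin{gathered}
|\Pi\epsilon|^2\le13\ell\sigma^2(p+dD'),\qquad\|T_j^*(I-\Pi)\epsilon\|_H^2\le11\ell\sigma^2D'^{1-2\ell},\\
|M^{1/2}(I-\Pi)\epsilon|^2\le5\sigma^2\operatorname{tr}M.
\end{gathered}$$
By the choice of $\Pi$,
$$\langle\epsilon,g_\vartheta-g_0\rangle_n=\langle\Pi\epsilon,g_\vartheta-g_0\rangle_n+n^{-1/2}\sum_j\langle T_j^*(I-\Pi)\epsilon,f_j\rangle_H+n^{-1}\beta^\top M^{1/2}(I-\Pi)\epsilon .$$
Since $13\ell\sigma^2\le\kappa^2/16$, it follows that
$$4|\langle\epsilon,g_\vartheta-g_0\rangle_n|\le\kappa\Big(\frac{p+dD'}n\Big)^{1/2}\|g_\vartheta-g_0\|_n+\tau_{D'}^2J(f)+\frac{\kappa(\operatorname{tr}M)^{1/2}|\beta|}n .$$

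For each $(c,D)$, use this with $D'=D+\lceil L(c)+x+\log(d+2)\rceil$. Then $\tau_{D'}\le\tau_D$ and $\kappa^2(p+dD')/n\le\operatorname{pen}(\vartheta)+R_x$. The exceptional probabilities sum to at most $e^{-x}\sum_{c,D}e^{-L(c)-D}\le e^{-x}$. ∎

**Lemma 2.** *Let $y=g_0+\epsilon$, and let $\hat\vartheta$ minimize $\|y-g_\vartheta\|_n^2+\operatorname{pen}(\vartheta)$ over a set $\Theta$. On the event of Lemma 1,*
$$\mathcal E(\hat\vartheta)\le7\inf_{\vartheta\in\Theta}\mathcal E(\vartheta)+2R_x,\qquad J(\hat f)\le Cn^\ell\,\mathcal E(\hat\vartheta)^{\ell+1/2}.$$

**Proof.** Lemma 1 gives $2|\langle\epsilon,g_\vartheta-g_0\rangle_n|\le\frac34\mathcal E(\vartheta)+\frac14R_x$ for all $\vartheta$. Minimality gives, for $\vartheta\in\Theta$,
$$\mathcal E(\hat\vartheta)\le\mathcal E(\vartheta)+2\langle\epsilon,g_{\hat\vartheta}-g_0\rangle_n-2\langle\epsilon,g_\vartheta-g_0\rangle_n .$$
Together these prove the first claim. For the second, combine $\hat D\le n\mathcal E(\hat\vartheta)/\kappa^2$ with $J(\hat f)\le\mathcal E(\hat\vartheta)/\tau_{\hat D}^2$. ∎

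### A short description of the true scores

**Lemma 3.** *Assume (A.2)–(A.4), and put $\bar\eta=\eta_n+w_n$ and $\nu_k=k^{-a}+w_n^2/k$. Then*
$$\|\hat G-G\|_{\rm op}=O_P(\bar\eta),\qquad \mathrm E\operatorname{tr}\hat G\le C,\qquad \mathrm E\hat\lambda_k\le C\nu_k\quad(k\ge1).$$

**Proof.** Let $U_i=(X_i-\mu)\otimes(X_i-\mu)$. Since $1\le q/2\le2$, symmetrization and Jensen's inequality give
$$\mathrm E\Big\|\sum_i(U_i-G)\Big\|_{\rm HS}\le2\mathrm E\Big(\sum_i\|U_i\|_{\rm HS}^2\Big)^{1/2}\le2\mathrm E\Big(\sum_i\|U_i\|_{\rm HS}^{q/2}\Big)^{2/q}\le2(nA)^{2/q}.$$
Also $\|\bar X-\mu\|^2=O_P(1/n)$. Hence the sample covariance $\hat G_X$ of the $X_i$ is within $O_P(\eta_n)$ of $G$. With $\hat w^2=n^{-1}\sum_i\|W_i-X_i\|^2$, the Cauchy–Schwarz inequality gives $\|\hat G-\hat G_X\|_{\rm op}\le2\hat w(\operatorname{tr}\hat G_X)^{1/2}+\hat w^2$. This proves the first claim.

Let $\Pi_K$ project onto the orthogonal complement of $\psi_1,\ldots,\psi_{K-1}$. By the variational characterization of eigenvalue sums,
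$$\mathrm E\sum_{k\ge K}\hat\lambda_k\le\frac1n\sum_i\mathrm E\|\Pi_K(W_i-\mu)\|^2\le2AK^{1-a}+2w_n^2 .$$
The case $K=1$ gives the second claim. The third follows from $\hat\lambda_k\le(2/k)\sum_{r\ge\lceil k/2\rceil}\hat\lambda_r$. ∎

The next lemma is the main step. It approximates the true scores by $K$ sample scores at a cost of order $K+\log n$.

**Lemma 4.** *Assume (A.2)–(A.4), and let $K=K_n\to\infty$ with $K\le n$. There is a candidate $c$, depending only on the curves, their reconstructions and the underlying law, such that*
$$\max_{j\le d}\|t_j^c-t_j\|_n^2=O_P(\eta_n^2K^{-a}+w_n^2),\qquad L(c)=O_P(K+\log n).$$

**Proof.** Put $\tilde t_{ij}=\langle W_i-\mu,\psi_j\rangle/\sqrt{\lambda_j}$. Then $\mathrm E\|\tilde t_j-t_j\|_n^2\le Aw_n^2$, and $\|\tilde t_j\|_n=O_P(1)$. The nonzero vectors $e_k=(e_{ik})_i$, $k\ge0$, are orthonormal for $\langle\cdot,\cdot\rangle_n$. We have $\tilde t_j=\sum_{k\ge0}\theta_{jk}e_k$, where
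$$\theta_{j0}=\langle\bar W-\mu,\psi_j\rangle/\sqrt{\lambda_j},\qquad\theta_{jk}=(\hat\lambda_k/\lambda_j)^{1/2}\langle\hat\psi_k,\psi_j\rangle\quad(k\ge1).$$

We use the identity behind the Davis–Kahan theorem [6] and its gap-free versions [1]:
$$b_{jk}:=\langle\hat\psi_k,(\hat G-G)\psi_j\rangle=(\hat\lambda_k-\lambda_j)\langle\hat\psi_k,\psi_j\rangle .$$
By Bessel's inequality and Lemma 3, $\sum_kb_{jk}^2=O_P(\bar\eta^2)$. Call an index $k\ge1$ *minor* if $\hat\lambda_k\le\lambda_d/2$. For minor $k$ we have $\lambda_j-\hat\lambda_k\ge\lambda_j/2$, so
$$|\theta_{jk}|\le2A^{3/2}\hat\lambda_k^{1/2}|b_{jk}|. \tag{6}$$

Take $N=\lceil(K/\nu_K)^{1/2}/\bar\eta\rceil$, and obtain $m_{jk}$ by rounding $N\theta_{jk}$ towards zero. Since $\nu_K\le2$ and $\bar\eta\le2$, we have $N\le4(K/\nu_K)^{1/2}/\bar\eta$. Since $\nu_K\ge K^{-a}$ and $\bar\eta\ge n^{-1/2}$, we also have $\log(1+N)=O(\log n)$.

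*Approximation error.* By Lemma 3, $\hat\lambda_{K+1}=O_P(\nu_K)=o_P(1)$. Thus all $k>K$ are minor with probability tending to one. On that event, (6) gives
$$\|t_j^c-\tilde t_j\|_n^2\le\frac{K+1}{N^2}+C\hat\lambda_{K+1}\sum_kb_{jk}^2=O_P(\bar\eta^2\nu_K).$$
As $\bar\eta^2\nu_K\le C(\eta_n^2K^{-a}+w_n^2)$, the first claim follows.

*Cost.* At most $1+2A\operatorname{tr}\hat G=O_P(1)$ indices $k\ge0$ are not minor. Each has $|\theta_{jk}|\le\|\tilde t_j\|_n$, so together they contribute $O_P(\log n)$ to $L(c)$.

For minor $k\le K$, (6) and $\nu_k/\nu_K\le(K/k)^a$ give
$$|m_{jk}|\le C(K/k)^{a/2}\cdot(\hat\lambda_k/\nu_k)^{1/2}\cdot K^{1/2}|b_{jk}|/\bar\eta .$$
For $u,v,w\ge0$ we have $\log(1+uvw)\le\log(1+u)+v+w$. The sum of $\log(1+|m_{jk}|)$ over these $k$ is therefore at most
$$\sum_{k=1}^K\log\{1+C(K/k)^{a/2}\}+\sum_{k=1}^K(\hat\lambda_k/\nu_k)^{1/2}+\frac K{\bar\eta}\Big(\sum_kb_{jk}^2\Big)^{1/2}.$$
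The first term is $O(K)$, because $\sum_{k\le K}\log(K/k)\le K$. The second has expectation $O(K)$ by Lemma 3. The third is $O_P(K)$. ∎

### Proof of Theorem 1

(i) Take $K=D=\lceil nr_n^2\rceil$, so that $n^{1/(2\ell+1)}\le K\le n$. Let $c$ be the candidate of Lemma 4, and let $\vartheta=(c,D,f_0,\alpha_0,0)$. By (4), the Lipschitz property of $\Phi$, Jensen's inequality and (5),
$$\|g_\vartheta-g_0\|_n^2\le C\max_j\|t_j^c-t_j\|_n^{2\gamma}=O_P(\rho_n^2+w_n^{2\gamma}).$$
Moreover, $\tau_D^2\le\kappa n^{-2\ell/(2\ell+1)}$ and $\{D+L(c)\}/n=O_P(r_n^2)$.

With $s_n=r_n+w_n^\gamma$, Lemma 2 yields $\mathcal E(\hat\vartheta)=O_P(s_n^2)$ and $J(\hat f)=O_P(n^\ell s_n^{2\ell+1})$. Both assertions follow.

(ii) Take $\vartheta=(c,1,f_0,\alpha_0,0)$ with any fixed candidate $c$. Since $f_0$ is constant, $g_\vartheta=g_0$ and $\mathcal E(\vartheta)=O(1/n)$. Lemma 2 gives both bounds. ∎

### Proof of Corollary 1

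Let $\bar Z$ have rows $\mathrm E(z_i|X_i)^\top$. Put $Z^\star=Z-\bar Z$, $\delta=\hat\alpha-\alpha_0$ and $u=\hat f(\zeta^{\hat c})-f_0(\zeta)+\bar Z\delta$. Then $\hat g-g_0=u+Z^\star\delta$, so $\|u\|_n\le O_P(s_n)+2A|\delta|$.

Condition on all the $X_i$ and $W_i$. By (A.5) and Hoeffding's lemma, each column of $(\sigma/A)Z^\star$ satisfies the condition on $\epsilon$ in Lemma 1. Apply that lemma with $\bar Z$ in place of $Z$ and $f_0(\zeta)+\bar Z\alpha_0$ in place of $g_0$. Its conclusion is uniform in $\vartheta$, so it holds at $\hat\vartheta$. Since $\operatorname{pen}(\hat\vartheta)=O_P(s_n^2)$,
$$|\langle Z^\star\delta,u\rangle_n|\le|\delta|\{O_P(s_n)\|u\|_n+O_P(s_n^2)\}.$$
The rows of $Z^\star$ are bounded and iid. Hence, with probability tending to one,
$$\frac{|\delta|^2}{2A}\le\|Z^\star\delta\|_n^2=\langle Z^\star\delta,\hat g-g_0\rangle_n-\langle Z^\star\delta,u\rangle_n\le O_P(s_n)(|\delta|+|\delta|^2).$$
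As $s_n\to0$, this gives $|\delta|=O_P(s_n)$. Finally, $\hat f(\zeta^{\hat c})-f_0(\zeta)=\hat g-g_0-Z\delta$. ∎

### Proof of Theorem 2

We first give a version of Assouad's argument [15] for the empirical norm.

**Lemma 5.** *For $\omega\in\{-1,1\}^K$, let $Q_\omega$ be a regression experiment with iid covariates whose law does not depend on $\omega$, and independent $\mathcal N(0,\sigma^2)$ errors. Suppose the means are $g_{\omega i}=v_i+\omega_{I_i}u_i$, where $(I_i,u_i,v_i)$ is a fixed function of $X_i$. Suppose also that, for some $h,c_1>0$ and all $k\le K$,*
$$|u_i|\le h,\qquad \mathrm Eu_i^2\ge c_1h^2,\qquad \Pr(I_i=k,\,u_i\ne0)\le1/K,\qquad h^2(1+n/K)\le\sigma^2/4 .$$
*Then every estimator satisfies $\max_\omega Q_\omega(\|\tilde g-g_\omega\|_n^2\ge c_1h^2/8)\ge c_1/8$.*

**Proof.** Let $\omega$ be uniform. Put $V_k=\sum_{i:I_i=k}u_i^2$, and let $\tilde\omega_k\in\{-1,1\}$ be a sign of $\sum_{i:I_i=k}u_i(\tilde g_i-v_i)$. Expanding the square in each group gives
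$$\|\tilde g-g_\omega\|_n^2\ge\Lambda:=\frac1n\sum_kV_k1\{\tilde\omega_k\ne\omega_k\},\qquad 0\le\Lambda\le h^2 .$$
Given the covariates, any test of $\omega_k$ errs with probability at least $\Phi(-V_k^{1/2}/\sigma)\ge1/2-V_k^{1/2}/(2\sigma)$. Also $\mathrm E(V_{I_i}|X_i)\le h^2(1+n/K)\le\sigma^2/4$. Hence
$$\mathrm E\Lambda\ge\frac1n\sum_i\mathrm E\Big[u_i^2\Big\{\frac12-\frac{V_{I_i}^{1/2}}{2\sigma}\Big\}\Big]\ge\frac{c_1h^2}4 .$$
The claim follows because $\Lambda\le h^2$. ∎

In all constructions, the errors are $\mathcal N(0,\sigma^2)$, $\alpha_0=0$, and $z$ is uniform on $\{-1,1\}^p$ and independent of $X$. Let $\phi_1,\ldots,\phi_{d+1},\chi_1,\chi_2,\ldots$ be orthonormal, and put $\bar\lambda_j=4(d+1-j)$. The last condition of Lemma 5 holds whenever $K=\lceil nr^2\rceil$ and $h=c_2r$, with $r\le1$ and $c_2\le\sigma/3$.

**Step 1: the term $n^{-\ell/(2\ell+1)}$.** This step is classical. Take $r=n^{-\ell/(2\ell+1)}$. Let $X$ be centered Gaussian with covariance $\sum_{j\le d}\bar\lambda_j\phi_j\otimes\phi_j$, so that $\zeta_1$ is uniform.

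Choose a nonzero smooth $\varphi$, compactly supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. Let
$$f_0(\zeta)=h\sum_{k\le K}\omega_k\varphi(K\zeta_1-k+1).$$
Then $J(f_0)=hK^\ell\|\varphi^{(\ell)}\|_{L^2}\le1$ for small $c_2$. These laws lie in $\mathcal P_{\rm gap}$ for large $A$. Lemma 5, with $c_1=\int\varphi^2$, gives the bound.

**Step 2: the term $\rho_n$.** We move the first eigenfunction by an atom too rare to be observed, a device familiar from lower bounds for heavy-tailed means [7]. Take $r=\rho_n$. Let $S,S_1,\ldots,S_d$ be random signs and let $I$ be uniform on $\{1,\ldots,K\}$, all independent. Let $X^\circ$ equal
$$\sum_{j\le d}(2\bar\lambda_j)^{1/2}S_j\phi_j\qquad\text{or}\qquad SK^{(1-a)/2}\chi_I,$$
each with probability $1/2$. Put $\pi=1/(2n)$ and $\chi_\omega=K^{-1/2}\sum_{k\le K}\omega_k\chi_k$. Let $X=X^\circ$ with probability $1-\pi$, and $X=Sn^{1/q}(\phi_1+\chi_\omega)$ otherwise. Then $\mu=0$, and $\mathrm E\|X\|^q$ is bounded by a constant depending only on $d$.

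The plane spanned by $\phi_1$ and $\chi_\omega$ is invariant under $G$. On it, $G$ has the matrix
$$\begin{pmatrix}x_1+\eta_n/2&\eta_n/2\\ \eta_n/2&x_2+\eta_n/2\end{pmatrix},\qquad x_1=(1-\pi)\bar\lambda_1,\quad x_2=(1-\pi)K^{-a}/2 .$$
Its eigenvalues lie in $[x_1,x_1+1]$ and $[x_2,1]$. The other nonzero eigenvalues of $G$ are $(1-\pi)\bar\lambda_j$ for $2\le j\le d$, and $x_2$ with multiplicity $K-1$. Thus $\lambda_d\ge2$ and the first $d$ gaps are at least one.

The trace is bounded in terms of $d$. For $d+2\le k\le d+K$, the tail sum starting at $k$ is at most $K^{1-a}\le\{(d+1)/k\}^{a-1}$, and later tail sums vanish. Hence (A.3) holds for large $A$.

The first eigenfunction is $\psi_1=\phi_1\cos\theta+\chi_\omega\sin\theta$, where $0<\theta<\arctan1$ and $\tan2\theta=\eta_n/(x_1-x_2)$. In particular, $\sin\theta\asymp\eta_n$, and neither $\theta$ nor $\lambda_1$ depends on $\omega$. On curves $X^\circ$ of the first kind, $\zeta_1$ does not depend on $\omega$. On those of the second kind,
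$$\zeta_1=\tfrac12+S\omega_I\delta,\qquad\delta=\Phi(\lambda_1^{-1/2}K^{-a/2}\sin\theta)-\tfrac12\asymp\eta_nK^{-a/2}.$$
Define
$$F(u)=u-\tfrac12\quad(\ell\ge2),\qquad F(u)=(2\delta)^{-1/2}\max\{-\delta,\min(\delta,u-\tfrac12)\}\quad(\ell=1).$$
In both cases, $F\in\bar H$ is odd about $1/2$ and $\|F\|_H=1$. By (5), $F(1/2+\delta)\asymp\delta^\gamma\asymp\rho_n$. Therefore $f_0(\zeta)=hF(\zeta_1)/F(1/2+\delta)$ has $J(f_0)\le1$ for small $c_2$, and the resulting laws lie in $\mathcal P_{\rm gap}$.

With probability $(1-\pi)^n\ge1/2$, the rare component does not appear in the sample. Given this event, the curves are iid copies of $X^\circ$. Lemma 5 applies with $c_1=1/2$, taking $u=Sh$ on curves of the second kind and $u=0$ otherwise. Together with Step 1, this proves (i).

**Step 3: fits on the ordinary scores.** Suppose a unit vector $\chi$ is an eigenfunction of $n^{-1}\sum_iX_i\otimes X_i$ with eigenvalue $\hat p<\hat\lambda_d$. This operator equals $\hat G+\bar X\otimes\bar X$, so
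$$\max_{j\le d}|\langle\hat\psi_j,\chi\rangle|\le\varepsilon_n:=\|\bar X\|^2/(\hat\lambda_d-\hat p).$$
Suppose further that $\hat\lambda_d$ is bounded away from zero. Suppose also that each of the curves $\chi$ and $-\chi$ occurs together with $z=(1,\ldots,1)^\top$ in a fraction of the sample bounded away from zero.

By (4), the fitted values in these two groups differ by at most $CJ(\tilde f)\varepsilon_n^\gamma$. If their true means differ by $\Delta$, then, for a constant $c_3>0$,
$$\|\tilde g-g_0\|_n\ge c_3\{\Delta-CJ(\tilde f)\varepsilon_n^\gamma\}. \tag{7}$$

For $P_n$, use the construction of Step 2 with $K=1$, $\omega=1$ and $f_0=F(\zeta_1)$. Condition on the absence of the rare component, and take $\chi=\chi_1$. Then $\hat p\le1$ and $\hat\lambda_d\to4$ in probability, so the conditions for (7) hold with conditional probability tending to one. Here $\varepsilon_n=O_P(1/n)=o_P(\eta_n)$ and $\Delta\asymp\eta_n^\gamma$, which gives the claim.

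For $P_*$, let $X=S\phi_I$ with $I$ uniform on $\{1,\ldots,d+1\}$. All $d+1$ nonzero eigenvalues equal $1/(d+1)$. Take $\psi_1=(d+1)^{-1/2}\sum_k\phi_k$ and $f_0=\zeta_1-1/2$. The operator $n^{-1}\sum_iX_i\otimes X_i$ is diagonal, with the relative frequencies of the axes as entries.

Let $\chi$ be a least frequent axis $\phi_k$. By the multinomial central limit theorem, the two smallest frequencies differ by more than $n^{-2/3}$ with probability tending to one. Weyl's inequality and $\|\bar X\|^2=O_P(1/n)$ then give $\varepsilon_n=O_P(n^{-1/3})$. Since $\Delta$ is a positive constant, (7) completes the proof. ∎

### Proof of Theorem 3

We use the standard perturbation bounds [4, Lemmas 4.2 and 4.3]. They give $|\hat\lambda_j-\lambda_j|\le\|\hat G-G\|_{\rm op}$. On $\mathcal P_{\rm gap}$ they also give, for $j\le d$ and a suitable sign of $\psi_j$,
$$\|\hat\psi_j-\psi_j\|\le2\sqrt2A\|\hat G-G\|_{\rm op}.$$
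Changing the sign of $\psi_j$ and replacing $f_{0j}(u)$ by $f_{0j}(1-u)$ preserves $g_0$ and $J(f_0)$, so we may adopt these signs.

Put $\tilde X_i=(1,X_i-\bar X)\in\mathbb R\oplus L^2$. By Lemma 3, $\hat\lambda_d\ge1/(2A)$ with probability tending to one. On that event $t_{ij}-e_{ij}=\langle\tilde X_i,v_j\rangle$, where
$$v_j=\big(\lambda_j^{-1/2}\langle\bar X-\mu,\psi_j\rangle,\ \lambda_j^{-1/2}\psi_j-\hat\lambda_j^{-1/2}\hat\psi_j\big),\qquad\|v_j\|=O_P(\eta_n).$$

Let $F_j=f_{0j}\circ\Phi$ and $s=\min(q,3)$. As $\ell\ge2$, the derivative $F_j'$ is bounded and Hölder continuous of order $1/2$ on $\mathbb R$, with uniform constants. Hence
$$|F_j(t)-F_j(e)-F_j'(e)(t-e)|^2\le C\min(|t-e|^2,|t-e|^3)\le C|t-e|^s. \tag{8}$$
Since $n^{-1}\sum_i\|\tilde X_i\|^s=O_P(1)$, the average of (8) over the pairs $(t_{ij},e_{ij})$, $i\le n$, is $O_P(\eta_n^s)$.

Let $\mathcal K$ be the first-order Sobolev space on $[0,1]$ with squared norm $h(0)^2+\int(h')^2$. Its reproducing kernel is $k(u,v)=1+\min(u,v)$. Define $B:\{\mathcal K\otimes(\mathbb R\oplus L^2)\}^d\to\mathbb R^n$ by
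$$(BU)_i=\sum_j\Phi'(e_{ij})\langle U_j,k(\hat\zeta_{ij},\cdot)\otimes\tilde X_i\rangle .$$
Then $BB^*=M$. For $U_j=f_{0j}'\otimes v_j$, we have $\|U\|=O_P(\eta_n)$ and $(BU)_i=\sum_jF_j'(e_{ij})(t_{ij}-e_{ij})$. By the polar decomposition, $BU=M^{1/2}\beta$ for some $\beta$ with $|\beta|\le\|U\|$. Also $\operatorname{tr}M=O_P(n)$.

Comparing with $(f_0,\alpha_0,\beta)$ in Lemma 2, the minimizer $\check\vartheta$ of (3) satisfies
$$\mathcal E(\check\vartheta)=O_P(n^{-2\ell/(2\ell+1)}+\eta_nn^{-1/2}+\eta_n^s).$$
For $a=1$ we have $\eta_nn^{-1/2}=\rho_n^2$. The quantity $(s-1)(1-2/q)$ increases with $q$ and equals $18/35>1/2$ at $q=14/5$. Thus $\eta_n^s\le\eta_nn^{-1/2}$, and $\mathcal E(\check\vartheta)=O_P(r_n^2)$. The bound on $J(\check f)$ follows from the second claim of Lemma 2. ∎

## References

[1] Z. Allen-Zhu, Y. Li, LazySVD: Even faster SVD decomposition yet without agonizing pain, Adv. Neural Inf. Process. Syst. 29 (2016).

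[2] A. Barron, L. Birgé, P. Massart, Risk bounds for model selection via penalization, Probab. Theory Related Fields 113 (1999) 301–413.

[3] M.Š. Birman, M.Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Math. USSR-Sb. 2 (1967) 295–317.

[4] D. Bosq, Linear Processes in Function Spaces, Springer, New York, 2000.

[5] D. Chen, P. Hall, H.-G. Müller, Single and multiple index functional regression models with nonparametric link, Ann. Statist. 39 (2011) 1720–1747.

[6] C. Davis, W.M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal. 7 (1970) 1–46.

[7] L. Devroye, M. Lerasle, G. Lugosi, R.I. Oliveira, Sub-Gaussian mean estimators, Ann. Statist. 44 (2016) 2695–2725.

[8] D. Hsu, S.M. Kakade, T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, Electron. Commun. Probab. 17 (2012), no. 52.

[9] G.M. James, B.W. Silverman, Functional adaptive model estimation, J. Amer. Statist. Assoc. 100 (2005) 565–576.

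[10] J.M. Jeon, G. Van Bever, Additive regression with general imperfect variables, arXiv:2212.05745.

[11] P. Kokoszka, S. Stoev, Q. Xiong, Principal components analysis of regularly varying functions, arXiv:1812.03108.

[12] Y. Lin, H.H. Zhang, Component selection and smoothing in multivariate nonparametric regression, Ann. Statist. 34 (2006) 2272–2297.

[13] H.-G. Müller, F. Yao, Functional additive models, J. Amer. Statist. Assoc. 103 (2008) 1534–1544.

[14] P. Sang, R.A. Lockhart, J. Cao, Sparse estimation for functional semiparametric additive models, J. Multivariate Anal. 168 (2018) 105–118.

[15] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[16] S. van de Geer, Least squares estimation with complexity penalties, Math. Methods Statist. 10 (2001) 355–374.

[17] R.K.W. Wong, Y. Li, Z. Zhu, Partially linear functional additive models for multivariate functional data, J. Amer. Statist. Assoc. 114 (2019) 406–418.

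[18] S. Yan, F. Yao, Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond, arXiv:2611.24228.

[19] H. Zhu, F. Yao, H.H. Zhang, Structured functional additive regression in reproducing kernel Hilbert spaces, J. R. Stat. Soc. Ser. B Stat. Methodol. 76 (2014) 581–603.
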